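\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{informal}{Informal Theorem}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\starno}{\mathfrak{s}}
\newcommand{\hstarno}{\mathfrak{s}_{\circ}}
\newcommand{\eluder}{\mathfrak{e}}
\newcommand{\Ent}{\mathtt{H}}
\newcommand{\aux}{\mathsf{aux}}
\newcommand{\tx}{\mathsf{tx}}
\newcommand{\learn}{\mathsf{Learn}}
\newcommand{\unlearn}{\mathsf{Unlearn}}
\newcommand{\yes}{\mathsf{Yes}}
\newcommand{\no}{\mathsf{No}}

\title{Short Proofs for the Space Complexity of\\ Learning-Unlearning Algorithms}
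\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the memory needed to decide whether a dataset is realizable by a hypothesis class after some of its examples are deleted. The main result of Cherapanamjeri, Garg, Rajaraman, Sekhari and Shetty (2025) on this problem has three parts. Classes of constant Littlestone dimension can require nearly linear memory, even when users hold tickets. Central memory is bounded below by the eluder dimension. Ticket size is bounded above in terms of the star number.

We give short, self-contained proofs of all three parts. The lower bounds are two substitutions into one lemma, which rests on a single line of entropy calculation. The upper bound uses a layering idea of Ghazi et al.\ (2023) and avoids version-space encodings, mergeability and trees. It also improves the ticket size from $O(\starno\log|\cZ|\cdot\log n)$ to $O(\starno\log|\cZ|+\log n)$, where $\starno$ is the star number, $\cZ$ is the example space and $n$ is the dataset size.

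Lastly, our hard class has constant hollow star number. This answers the second open problem of Cherapanamjeri et al.\ in the negative.
\end{abstract}

\section{Introduction}

Data protection laws allow individuals to withdraw their data from a system that has already been trained on it. \emph{Machine unlearning} \citep{cao} asks that the system then behave as it would have without that data. Retraining achieves this, but requires keeping the whole training set. To study when less memory is enough, \citet{ghazi} distinguished two models. In the \emph{central} model, a server holds all retained information. In the \emph{ticketed} model, each user also holds a short ticket and returns it when asking to be deleted.

\citet{cgrss}, henceforth CGRSS, related the memory needed in these models to combinatorial dimensions of the hypothesis class. Their task is \emph{realizability testing}: report whether some hypothesis fits all surviving examples. Their lower bounds use a separate mutual information calculation for each setting, and their upper bound passes through several notions of compression. In this paper, we ask
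\begin{center}
\emph{Can these bounds be derived directly from the definitions of the dimensions?}
\end{center}

\subsection{Our Contributions}

The main result of CGRSS is spread over their Theorems 3.5, 4.3 and 4.5. We prove all three at full strength, using no outside result beyond elementary properties of entropy. Table~\ref{tab} compares the arguments. We do not revisit their further results on bounded deletions, halfspaces and general compression schemes.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{3.2cm}p{6.3cm}p{5.3cm}}
\toprule
Result & Proof in CGRSS & Proof here\\
\midrule
Littlestone and eluder lower bounds
& Posterior estimates, then three chain-rule calculations with conditional mutual information
& One use of subadditivity of entropy (Lemma~\ref{lem:decode})\\[3pt]
Star number upper bound
& Extract an eluder subsequence, prune it to a star, make the encoding canonical, prove mergeability, merge along a binary tree
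& Split the data into minimal layers, and stop at the first layer with no deletion\\[3pt]
Ticket size
& $O(\starno\log|\cZ|\cdot\log n)$
& $O(\starno\log|\cZ|+\log n)$\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs, and the resulting ticket sizes.}
\label{tab}
\end{table}

\paragraph{One Lemma for All Lower Bounds.} A single decoding lemma treats both memory models, and both exact and approximate unlearning.

\begin{informal}[Corresponds to Theorems~\ref{thm:little} and~\ref{thm:eluder}]
Some class of constant Littlestone dimension needs $\Omega(n)$ bits in the central model and nearly $n$ bits in the ticketed model. Every class of eluder dimension $\eluder$ needs $\Omega(\min\{n,\eluder\})$ bits in the central model.
\end{informal}

\paragraph{Tickets Without Merging.} Our tickets list examples from the dataset, and the unlearner tests realizability on listed examples that survive.

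\begin{informal}[Corresponds to Theorem~\ref{thm:star}]
For a class of star number $\starno$, it suffices to store one bit centrally, and $2\starno+3$ examples and one integer on each ticket.
\end{informal}

\paragraph{Hollow Star Number Does Not Suffice.} The class in our first lower bound also settles Open Problem~2 of CGRSS.

\begin{informal}[Corresponds to Corollary~\ref{cor:hollow}]
A class of hollow star number at most $3$ on at most $n$ points can need $\Omega(\sqrt n)$ bits in the ticketed model.
\end{informal}

\subsection{Technical Overview}

\paragraph{Memory Lower Bounds.} As in CGRSS, the dataset hides a random string, and each query reveals one bit of it. There are two complications: answers may be wrong, and forming a query may require other bits of the string. We remove both by telling the decoder which answers are wrong. It then recovers the string exactly, one bit at a time. This advice has low entropy, so the memory must supply the rest.

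\paragraph{Layers.} A smallest subset of the data that rules out the same hypotheses as the whole dataset has at most $\starno+1$ examples. Remove such a subset and repeat, as in \citet[Section~3.2]{ghazi}. If a query leaves one layer intact, all later layers are irrelevant. Each layer before the first intact one returns a ticket, so each ticket can tell the unlearner what the next layer is.

\section{Formalization of the Problem}

\textbf{Basic Notation.} Let $\cH$ be a class of functions $\cX\to\{0,1\}$, and let $\cZ=\cX\times\{0,1\}$. A dataset is a finite sequence of examples from $\cZ$. Repetitions are allowed, and unions, differences and inclusions of datasets count multiplicity. A hypothesis $h$ \emph{errs} on $(x,y)$ if $h(x)\neq y$. The \emph{version space} $\cH(D)$ consists of the hypotheses that err on no example of $D$, and $D$ is \emph{realizable} if $\cH(D)\neq\emptyset$. We write $[m]=\{1,\dots,m\}$, and logarithms are binary.

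\begin{definition}[TiLU and LU schemes for realizability testing]
A ticketed learning-unlearning scheme, or $(\varepsilon,\delta)$-TiLU scheme, consists of two randomized algorithms.
\begin{itemize}
\item $\learn(D)$ answers $\yes$ if $D$ is realizable and $\no$ otherwise. It also produces a central bit string $\aux$ and, for each $i$, a bit string $\tx_i$ called the ticket of the $i$-th example.
\item A query $U\subseteq D$ consists of the examples at some set $I$ of positions. For every $D$, every $I$ and every $W\subseteq\{\yes,\no\}$,
\[
\Pr[\unlearn(U,\aux,(\tx_i)_{i\in I})\in W]\le e^{\varepsilon}\Pr[\learn(D\setminus U)\text{ answers in }W]+\delta.
\]
\end{itemize}
A central scheme, or LU scheme, is one without tickets. The space complexity $s(n)$ is the greatest length of $\aux$ or of a ticket over datasets of size at most $n$.
\end{definition}

Taking $W$ to consist of the wrong answer gives the only consequence we need:
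\begin{equation}\label{eq:error}
\text{for every dataset and query, $\unlearn$ is wrong with probability at most $\delta$.}
\end{equation}
Throughout, $\varepsilon\ge0$ is arbitrary and $\delta\in[0,1/2)$. For larger $\delta$, a coin toss is a valid unlearner.

\paragraph{Basics of Entropy.} We write $\Ent(\mathbf X)$ for Shannon entropy and $\Ent(\delta)$ for the binary entropy function, which is increasing on $[0,1/2]$. Set
\[
c_\delta=1-\Ent(\delta)>0.
\]
Entropy is subadditive and is at most the logarithm of the number of possible values. It does not increase under conditioning or under applying a function.

\section{Why Is Bounded Littlestone Dimension Not Enough?}\label{sec:little}

\subsection{A Decoding Lemma}

The hard datasets consist of a fixed part $P$ and an unknown subset of examples $w_1,\dots,w_m$. Reducing $P$ to a suitable subset $P_i$ tests whether $w_i$ is present.

\begin{lemma}[Decoding]\label{lem:decode}
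Let $P$ be a dataset, let $P_1,\dots,P_m\subseteq P$, let $w_1,\dots,w_m\in\cZ$, and let $n\ge|P|+m$. Suppose that $P_i\cup\{w_i\}$ is unrealizable for every $i$.
\begin{enumerate}
\item[(a)] If $P_i\cup\{w_j:j<i\}$ is realizable for every $i$, then every $(\varepsilon,\delta)$-LU scheme has
\[s(n)\ge c_\delta m/2.\]
\item[(b)] If $P_i\cup\{w_j:j\ne i\}$ is realizable for every $i$, then in addition every $(\varepsilon,\delta)$-TiLU scheme has
\[s(n)\ge \frac{c_\delta m}{2(|P|+1)}.\]
In this case, both bounds hold even if only the queries $P\setminus P_i$ are supported.
\end{enumerate}
\end{lemma}

\subsection{A Hard Class of Constant Littlestone Dimension}

\begin{definition}[Littlestone dimension; \citealp{littlestone}]
Consider a complete binary tree whose internal nodes carry points of $\cX$ and have outgoing edges labeled $0$ and $1$. It is shattered if the examples along each root-to-leaf path form a realizable dataset. The Littlestone dimension of $\cH$ is the greatest depth of a shattered tree.
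\end{definition}

The Littlestone dimension is at least the VC dimension. Our hard class $\cH_k$ is set inclusion. Its domain consists of the sets $T\subseteq\mathbb N$ with $1\le|T|\le k$, and its hypotheses are
\[
h_S(T)=\mathbf 1[T\subseteq S],\qquad S\subseteq\mathbb N,\quad |S|\le k.
\]

\begin{theorem}[CGRSS, Theorem 3.5]\label{thm:little}
Let $\beta\in(0,1)$ and $k=\lceil1/\beta\rceil$. The class $\cH_k$ has Littlestone dimension at most $k\le1/\beta+1$. For all $n\ge n_0(\beta)$, with absolute implied constants,
\begin{itemize}
\item every $(\varepsilon,\delta)$-LU scheme for $\cH_k$ has $s(n)=\Omega(c_\delta n)$;
\item every $(\varepsilon,\delta)$-TiLU scheme for $\cH_k$ has $s(n)=\Omega(\beta c_\delta n^{1-\beta})$.
\end{itemize}
For each such $n$, both bounds already hold for a restriction of $\cH_k$ to at most $n$ domain points. For a subclass of that restriction, they hold even if queries contain only $k$ examples.
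\end{theorem}

The reason is that $k$ positively labeled singletons determine the hypothesis. Thus a fixed part of size $d$ can select any one of $\binom dk$ hypotheses, while carrying only $d$ tickets. Both proofs for this section are in Appendix~\ref{app:little}.

\section{Separating the Central and Ticketed Models}\label{sec:sep}

\begin{definition}[Eluder dimension; \citealp{russo}]
A sequence $(x_1,y_1),\dots,(x_\ell,y_\ell)$ is an eluder sequence if, for each $i\in[\ell]$, two hypotheses consistent with the first $i-1$ examples disagree at $x_i$. The eluder dimension $\eluder$ of $\cH$ is the greatest length of such a sequence.
\end{definition}

An eluder sequence and its copy with flipped labels satisfy part (a) of the decoding lemma. This gives the following bound.

\begin{theorem}[CGRSS, Theorem 4.3]\label{thm:eluder}
For every class of eluder dimension $\eluder$, every $(\varepsilon,\delta)$-LU scheme has $s(n)\ge\frac{c_\delta}{2}\min\{\lfloor n/2\rfloor,\eluder\}$.
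\end{theorem}

\subsection{A Ticketed Scheme for Bounded Star Number}

\begin{definition}[Star number; \citealp{hy}]
A star is a realizable set of examples such that, for each member, some hypothesis errs on that member and on no other. The star number $\starno$ of $\cH$ is the greatest size of a star.
\end{definition}

\begin{theorem}[Sharpens CGRSS, Theorem 4.5]\label{thm:star}
Every class of star number $\starno$ on a finite domain has a deterministic $(0,0)$-TiLU scheme with one bit of central memory and tickets of at most
\[
(2\starno+3)\lceil\log(|\cZ|+1)\rceil+\lceil\log n\rceil\quad\text{bits.}
\]
\end{theorem}

Outside the degenerate cases $\starno=0$ and $n=1$, this implies the bound $O(\starno\log|\cZ|\log n)$ of CGRSS. Both theorems are proved in Appendix~\ref{app:sep}.

To see the separation, take the thresholds $x\mapsto\mathbf 1[x\ge a]$ on $[n]$, with $a\in[n+1]$. The sequence $(1,0),\dots,(n,0)$ is an eluder sequence. A star cannot contain two examples with the same label, so $\starno\le2$. Hence the central model needs $\Omega(c_\delta n)$ bits, while $O(\log n)$ bits suffice with tickets.

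\section{Hollow Star Number and Arbitrary Deletions}\label{sec:hollow}

\begin{definition}[Hollow star number; see \citealp{bousquet}]
A hollow star is an unrealizable set of examples such that, for each member, some hypothesis errs on that member and on no other. The hollow star number $\hstarno$ is the greatest size of a finite hollow star.
\end{definition}

CGRSS show that bounded $\hstarno$ gives small central memory when the number of deletions is bounded. Their Open Problem~2 asks whether tickets allow arbitrary deletions in space $\mathrm{poly}(\hstarno^{\hstarno},\log|\cZ|,\log n)$. The class $\cH_k$ shows that they do not, already for $k=2$; see Appendix~\ref{app:hollow}.

\begin{corollary}\label{cor:hollow}
For every integer $k\ge2$ and all sufficiently large $n$, there is a class with $|\cX|\le n$, Littlestone dimension at most $k$ and $\hstarno\le k+1$, for which every $(\varepsilon,\delta)$-TiLU scheme has $s(n)=\Omega(c_\delta n^{1-1/k}/k)$.
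\end{corollary}

\section*{Conclusion}

The main bounds of CGRSS follow from two facts. The memory and a record of wrong answers together determine the hidden data, and an intact layer makes all later layers redundant. Our arguments do not address their first open problem, which asks whether central memory $\mathrm{poly}(\eluder,\log|\cX|,\log n)$ always suffices.

\appendix

\section{Discussion of Related Works}

\paragraph{Lower bounds for unlearning.} \citet{ghazi} proved lower bounds by reduction from the index problem. The eluder instance below is that of CGRSS. So are the ideas of addressing hypotheses by $k$-subsets and of pooling the tickets of the fixed part. Their Appendix~G also points out a common pattern in the reductions, stated for exact recovery. Lemma~\ref{lem:decode} covers all of these reductions at once, errors included. The class $\cH_k$ is a variant of their hard class. Admitting smaller sets $S$ and selecting with positive labels makes one class work for all large $n$, and keeps its hollow star number bounded.

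More recently, \citet{radic} proved memorization bounds for forget-only unlearning using the chain rule and Fano's inequality, and \citet{jayraj} proved storage bounds for unlearning after data curation. Both concern other tasks. We know of no earlier proof of the three theorems other than that of CGRSS.

\paragraph{Index problems.} The inequality behind Lemma~\ref{lem:decode} is the classical lower bound for augmented indexing and serial random access codes \citep{mnsw,antv}. Proving such bounds by encoding the errors is folklore. We include the whole argument.

\paragraph{Compression and layering.} The closest precursor of Theorem~\ref{thm:star} is \citet[Section~3.2]{ghazi}. Chaining successive compression sets through the tickets, at an additive cost of $\log n$, is their idea. They use it for empirical risk minimization on realizable data, for classes that are mergeable and also have compressions. CGRSS build instead on the tree scheme from Section~3.1 of that paper. Our observation is that layering needs neither mergeability nor realizable data, and that the star number bounds every layer.

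For realizable data, the bound $\starno$ on a smallest subset with the same version space is due to \citet{hy}. Allowing one more example lets the same argument cover all datasets. Repeated removal of small certificates also appears in graph connectivity \citep{ni}.

\section{Missing Details from Section~\ref{sec:little}}\label{app:little}

\subsection{Proof of Lemma~\ref{lem:decode}}

\noindent\emph{Dataset and queries.} Draw $\mathbf Z$ uniformly from $\{0,1\}^m$. Let $D$ consist of $P$, followed by the examples $w_j$ with $\mathbf Z_j=1$ in decreasing order of $j$. Run $\learn(D)$ once, and define a message $\mathbf M$ and queries $U_1,\dots,U_m$ as follows.
\begin{itemize}
\item In case (a), let $\mathbf M=\aux$ and $U_i=(P\setminus P_i)\cup\{w_j:j>i,\ \mathbf Z_j=1\}$.
\item In case (b), let $\mathbf M$ consist of $\aux$ and the tickets of $P$, if any, and let $U_i=P\setminus P_i$.
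\end{itemize}
If $\mathbf Z_i=1$, then $D\setminus U_i$ contains $P_i\cup\{w_i\}$ and is unrealizable. If $\mathbf Z_i=0$, it is contained in the dataset assumed realizable in (a) or (b). So the correct answer to $U_i$ determines $\mathbf Z_i$. In both cases, the entire input to $\unlearn$ for $U_i$ is determined by $\mathbf M$ and $\mathbf Z_{i+1},\dots,\mathbf Z_m$.

\medskip\noindent\emph{Recovering $\mathbf Z$.} Let $\mathbf R$ be a random tape independent of $(\mathbf Z,\mathbf M)$. Run $\unlearn$ on each $U_i$ separately, always from the original memory and with tape $\mathbf R$. Let $\mathbf E_i\in\{0,1\}$ indicate that its answer is wrong. By \eqref{eq:error}, $\Ent(\mathbf E_i)\le\Ent(\delta)$.

From $\mathbf M$, $\mathbf R$ and $\mathbf E_1,\dots,\mathbf E_m$ we can recover $\mathbf Z_m,\dots,\mathbf Z_1$ in turn: simulate the run on $U_i$, and flip its answer if $\mathbf E_i=1$. Therefore
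\[
m=\Ent(\mathbf Z\mid\mathbf R)\le\Ent(\mathbf M)+\sum_{i=1}^m\Ent(\mathbf E_i)\le\Ent(\mathbf M)+m\,\Ent(\delta),
\]
that is, $\Ent(\mathbf M)\ge c_\delta m$. A string of at most $s$ bits takes at most $2^{s+1}-1\le4^s$ values. Thus $\Ent(\mathbf M)\le2s(n)$ for an LU scheme, and $\Ent(\mathbf M)\le2(|P|+1)s(n)$ for a TiLU scheme. \qed

\subsection{Proof of Theorem~\ref{thm:little}}

\noindent\emph{Littlestone dimension.} Let $T_1,\dots,T_\ell$ be the points on the all-ones path of a shattered tree. For each $i$, some $S$ contains $T_1,\dots,T_{i-1}$ but not $T_i$. So the unions $T_1\cup\dots\cup T_i$ grow strictly, starting from the empty set. The last union lies in a set of size at most $k$, and hence $\ell\le k$.

\medskip\noindent\emph{Lower bounds.} Put $m=\lfloor n/2\rfloor$ and $d=k\lceil n^{1/k}\rceil$. Since $k\ge2$, we have $d+m\le n$ for large $n$. Since $\binom dk\ge(d/k)^k\ge n$, we can choose distinct $k$-subsets $S_1,\dots,S_m$ of $[d]$. Let
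\[
P=\{(\{a\},1):a\in[d]\},\qquad P_i=\{(\{a\},1):a\in S_i\},\qquad w_i=(S_i,0).
\]
The only hypothesis consistent with $P_i$ is $h_{S_i}$, and it errs on $w_j$ exactly when $j=i$. So Lemma~\ref{lem:decode}(b) applies. It gives both bounds, because $|P|+1\le3kn^{1/k}\le6n^\beta/\beta$.

\medskip\noindent\emph{Small domain and small queries.} Only $d+m\le n$ domain points were used, so we may restrict the class to them. For the last claim, keep only the hypotheses $h_{S_1},\dots,h_{S_m}$, and take instead
\[
P=\{(\{a\},0):a\in[d]\},\qquad P_i=\{(\{a\},0):a\in[d]\setminus S_i\}.
\]
This is the instance of CGRSS. Again $h_{S_i}$ is the only hypothesis consistent with $P_i$, and now $|P\setminus P_i|=k$. Neither restriction increases the Littlestone dimension. \qed

\section{Missing Details from Section~\ref{sec:sep}}\label{app:sep}

\subsection{Proof of Theorem~\ref{thm:eluder}}

Let $m=\min\{\lfloor n/2\rfloor,\eluder\}$, and let $w_i=(x_i,y_i)$, $i\in[m]$, be an eluder sequence. Put $P_i=\{(x_i,1-y_i)\}$ and $P=P_1\cup\dots\cup P_m$. The dataset $P_i\cup\{w_i\}$ gives $x_i$ both labels, so it is unrealizable. The dataset $P_i\cup\{w_j:j<i\}$ is realizable by the definition of an eluder sequence. Apply Lemma~\ref{lem:decode}(a). \qed

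\subsection{Proof of Theorem~\ref{thm:star}}

\noindent\emph{Layers.} Let $R_1=D$. If $R_j$ is nonempty, let $B_j$ be a smallest nonempty subdataset of $R_j$ with
\begin{equation}\label{eq:layer}
\cH(B_j)=\cH(R_j),
\end{equation}
breaking ties by a fixed rule, and put $R_{j+1}=R_j\setminus B_j$. Once $R_j$ is empty, put $B_j=\emptyset$ and stop; \eqref{eq:layer} holds for this $j$ too. This partitions $D$ into at most $n$ nonempty layers.

Each layer $B$ has at most $\starno+1$ examples. Indeed, suppose $|B|\ge2$. By minimality, removing any $b\in B$ enlarges the version space, so some hypothesis $h_b$ errs on $b$ and nowhere else in $B$. Fix $b_0\in B$. Then $B\setminus\{b_0\}$ is realized by $h_{b_0}$, and the other hypotheses $h_b$ show that it is a star.

\medskip\noindent\emph{Learning.} The central bit records whether $D$ is realizable. An example $z$ in layer $j$ receives the ticket
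\[
(z,\ B_1,\ B_{j+1},\ j).
\]
Pad each of the two lists to length $\starno+1$ with a blank symbol. The ticket then consists of $2\starno+3$ symbols from an alphabet of size $|\cZ|+1$, followed by an integer in $[n]$. This is the claimed size.

\medskip\noindent\emph{Unlearning.} If the query $U$ is empty, return the central bit. Otherwise, let $t$ be the least positive integer that is not the layer number of a returned ticket. Every ticket lists $B_1$, and the tickets returned from layers $1,\dots,t-1$ list $B_2,\dots,B_t$. The pairs $(z,j)$ say what was deleted from each layer. So the unlearner can form the dataset $K$ of survivors in $B_1,\dots,B_t$. It answers $\yes$ exactly when $K$ is realizable.

\medskip\noindent\emph{Correctness.} Nothing was deleted from layer $t$, so
\[
B_t\subseteq K\subseteq D\setminus U\subseteq K\cup R_t.
\]
A hypothesis consistent with $K$ is consistent with $B_t$, hence with $R_t$ by \eqref{eq:layer}, and hence with $D\setminus U$. The converse holds because $K\subseteq D\setminus U$. Thus $\cH(K)=\cH(D\setminus U)$, and the answer is correct. \qed

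\section{Missing Details from Section~\ref{sec:hollow}}\label{app:hollow}

\begin{proof}[Proof of Corollary~\ref{cor:hollow}]
Apply Theorem~\ref{thm:little} with $\beta=1/k$, and take the restriction of $\cH_k$ to at most $n$ points. Every proper subset of a hollow star is realizable. So it suffices to find, in any dataset $D$ that is unrealizable by $\cH_k$, an unrealizable subset of at most $k+1$ examples.

Let $A$ be the union of the sets labeled $1$ in $D$. If $|A|>k$, take at most $k+1$ positive examples whose union has more than $k$ elements. Otherwise $h_A\in\cH_k$ fits all positive examples, so it errs on some $(T,0)\in D$. Then $T\subseteq A$, and we take $(T,0)$ together with at most $k$ positive examples that cover $T$. In both cases the chosen examples are unrealizable.
\end{proof}

\end{document}
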